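# THE LIMITS OF TWO-SAMPLE COVARIANCE TESTING WITH STRONGLY MIXING COORDINATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* This paper determines how small a difference between two covariance matrices can be detected when the $p$ coordinates, in their given order, are $\alpha$-mixing at a known rate $k^{-\beta}$, $\beta>1$, and the smaller sample size satisfies $4\le n\le p$. Under the factor model that He and Chen (2018) used for their super-diagonal test, the minimax separation in squared Frobenius norm is of order $p(n^2p)^{-2\beta/(4\beta+1)}$. If the factor model is replaced by a bound on the $\nu$-th moments, $4<\nu\le\infty$, the exponent becomes the smaller of $2\beta/(4\beta+1)$ and $\{2\beta(1-2/\nu)-1\}/(2\beta+1)$. For bounded data the transition is at $\beta=(1+\sqrt2)/2$. In the factor model with $\beta>2$, the optimal rate is polynomially faster than any test can achieve on Gaussian data with the same set of covariance matrices. The upper bounds rest on a covariance inequality in which the mixing coefficient appears squared.

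*Key words and phrases:* Grothendieck's inequality, high dimensional test, minimax lower bound, strong mixing, super-diagonal.

## 1. Introduction

High-dimensional measurements are often ordered by time, location or mass, with little dependence between coordinates that are far apart. Such structure should help in comparing two populations. Suppose that independent samples of sizes $n_1$ and $n_2$ are drawn from $p$-dimensional populations with covariance matrices $\Sigma_1$ and $\Sigma_2$, and let $n=\min(n_1,n_2)$. The problem is to test
$$
\mathrm H_0:\Sigma_1=\Sigma_2\quad\text{vs.}\quad \mathrm H_1:\|\Sigma_1-\Sigma_2\|_F^2\ge\rho. \tag{1.1}
$$

Li and Chen (2012) estimated the distance in (1.1) by U-statistics, and Cai, Liu and Xia (2013) used the largest standardized entry of the difference. He and Chen (2018) brought in the ordering. They assumed a factor model with polynomially $\alpha$-mixing coordinates, tested the super-diagonals one at a time, and combined the tests by a false discovery rate procedure. Chen, Guo and Qiu (2019) treated sparse differences under exponential mixing, and Shu and Zhu (2026) studied the effect on power of transforming both samples.

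The closest optimality results concern one Gaussian sample. Cai and Ma (2013) found the rate $\rho\asymp p/n$ for testing an identity covariance when $p/n$ is bounded; see also Hansen, Ploberger and Tong (2026). Butucea and Zgheib (2016) found the rate $p(n^2p)^{-2\beta/(4\beta+1)}$, with its sharp constant, over ellipsoids $\sum_{s<t}\sigma_{st}^2|s-t|^{2\beta}\le Lp$, under conditions relating $n$, $p$ and $\beta$. These results do not give the rate under mixing. Mixing restricts the whole distribution, and a non-Gaussian mixing vector can have a covariance matrix far outside the ellipsoid.

We prove lower bounds for (1.1), and construct a test that attains them up to constants, for all $\beta>1$ and $4\le n\le p$ with $p$ large. The test uses the ordering and the parameters of the class. There are three findings.

First, in the model of He and Chen (2018) the minimax rate equals the Gaussian ellipsoid rate. All the signal to noise ratios of their individual tests can vanish at polynomially larger distances.

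Second, under a moment bound alone there is another obstruction, caused by rare events that affect long runs of coordinates. With eight moments it slows the rate exactly when $\beta<(9+\sqrt{113})/8\approx2.45$. In this range the factor model cannot be dropped without loss.

Third, mixing carries information that the covariance matrices do not. In the factor model with $\beta>2$, replacing each population by the Gaussian law with the same covariance matrix makes the problem polynomially harder.

Section 2 gives the assumptions and the test statistic. Section 3 states the results. Complete proofs follow in the Supplementary Materials.

## 2. Preliminaries

Let $X_{i,1},\dots,X_{i,n_i}$ be i.i.d. from $P_i$, $i=1,2$. For a random vector $X=(X_1,\dots,X_p)^\top$, let $\alpha_X(k)$ be the supremum of $|\Pr(E\cap E')-\Pr(E)\Pr(E')|$ over $s$, $E\in\sigma(X_1,\dots,X_s)$ and $E'\in\sigma(X_{s+k},\dots,X_p)$. We write $\|\cdot\|_r$ for the $L^r$ norm and $\|\cdot\|$ for the spectral norm. Fix $\beta>1$, $\nu\in(4,\infty]$ and $L\ge4$, and consider three conditions.

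**(A1)** $\alpha_X(k)\le Lk^{-\beta}$ for all $k\ge1$.

**(A2)** $\|X_s-\mathrm EX_s\|_\nu\le L$ for all $s$.

**(A3)** $X-\mathrm EX=\Gamma Z$, and the eigenvalues of $\Gamma\Gamma^\top$ lie in $[1/L,L]$. The coordinates of $Z$ have mean zero, variance one and $\|Z_l\|_8\le L$. Moreover, $\mathrm E\prod_lZ_l^{a_l}=\prod_l\mathrm EZ_l^{a_l}$ for nonnegative integers $a_l$ with $\sum_la_l\le8$.

Let $\mathcal F$ be the class of laws satisfying (A1) and (A3), and $\mathcal M$ the class satisfying (A1) and (A2).

The class $\mathcal F$ is the model of He and Chen (2018). Condition (A1) is their (C3). Condition (A3), which goes back to Bai and Saranadasa (1996), combines their (C2) and (C4) with the upper bound on the spectrum that they also use. They further assume comparable sample sizes and a trace condition (C5). Our upper bound needs neither, and our lower bound for $\mathcal F$ holds with both imposed.

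Fix $\eta\in(0,1)$. For a class $\mathcal P$, let $\rho^*(\mathcal P)$ be the infimum of those $\rho$ for which some test of (1.1) has maximal type I and type II errors, over $P_1,P_2\in\mathcal P$, summing to at most $\eta$. Under $\mathrm H_0$ the two laws may differ in their means and higher moments.

Throughout, $4\le n\le p$ and $p\ge p_0$. The number $p_0$, the constants $c$ and $C$, and the constants implied by $\lesssim$ and $\asymp$ depend only on $\beta,\nu,L,\eta$. Put
$$
B=n^2p,\qquad \rho(\gamma)=\frac{\sqrt{pB^\gamma}}{n}=pB^{-(1-\gamma)/2},
$$
$$
\zeta=\beta\Big(1-\frac4\nu\Big),\qquad \gamma_0=\frac1{4\beta+1},\qquad\gamma_1=\frac{3-2\zeta}{2\beta+1}.
$$
For $\mathcal F$ we set $\nu=8$, so that $\zeta=\beta/2$. The test has the following parameters.

| Class | $\gamma$ | $N$ | $K$ | $M$ |
|---|---|---|---|---|
| $\mathcal F$ | $\gamma_0$ | $B^\gamma$ | $N^{4/3}$ | $\infty$ |
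| $\mathcal M$ | $\max(\gamma_0,\gamma_1)$ | $B^\gamma$ | $B^{1/(2\beta+1)}$ | $2LK^{\beta/\nu}$ |

Let $m=\lfloor n/2\rfloor$. For $j\le m$, obtain $Y_{i,j}$ by clipping each coordinate of $(X_{i,2j-1}-X_{i,2j})/\sqrt2$ to $[-M,M]$.

As in Cai and Yuan (2012), we use blocks that grow with their distance from the diagonal. Let $I_{k,u}=((u-1)k,uk]\cap\{1,\dots,p\}$ and
$$
\mathcal D_k=\bigcup_{|u-v|\le1}I_{k,u}\times I_{k,v}.
$$
This set contains all pairs $(s,t)$ with $|s-t|\le k$ and none with $|s-t|\ge2k$. The difference $\mathcal D_{2k}\setminus\mathcal D_k$ is the disjoint union of a family $\mathcal R_k$ of $O(p/k)$ rectangles $I_{k,u}\times I_{k,v}$ with $2\le|u-v|\le3$.

Let $k_\ell=2^\ell\lceil\min(N,K)\rceil$, and let $\ell_*$ be the least $\ell\ge0$ with $k_\ell\ge K$. For $x,x'\in\mathbb R^p$, write $a_I=\sum_{s\in I}x_sx_s'$. With $\lambda_\ell=(\ell+1)^2k_\ell/\sqrt N$, define
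$$
H(x,x')=\sum_{(s,t)\in\mathcal D_{k_0}}x_sx_tx_s'x_t'
+\sum_{\ell<\ell_*}\ \sum_{I\times J\in\mathcal R_{k_\ell}}a_Ia_J\,\mathbf 1\{\max(|a_I|,|a_J|)>\lambda_\ell\}. \tag{2.1}
$$
The test statistic is
$$
T=\frac1{m(m-1)}\sum_{j\ne j'}\big\{H(Y_{1,j},Y_{1,j'})+H(Y_{2,j},Y_{2,j'})-2H(Y_{1,j},Y_{2,j'})\big\}. \tag{2.2}
$$

The first sum in (2.1) pools the leading super-diagonals. In the second, a pair of observations contributes to a distant block only if their inner product along one of its sides is unusually large.

## 3. Main Results

We begin with the lower bounds.

**Theorem 1.** *For $\beta>1$, $4<\nu\le\infty$, $4\le n\le p$ and $p\ge p_0$,*
$$
\rho^*(\mathcal F)\gtrsim\rho(\gamma_0),\qquad \rho^*(\mathcal M)\gtrsim\max\{\rho(\gamma_0),\rho(\gamma_1)\}.
$$

The term $\rho(\gamma_0)$ is the rate of Butucea and Zgheib (2016). We obtain it from a prior that satisfies (A1), by the second moment method (Ingster and Suslina (2003)).

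For the term $\rho(\gamma_1)$, each block of coordinates occasionally displays a hidden sign pattern. The pattern alters every off-diagonal entry in the block, yet it leaves no evidence unless it occurs twice in the sample. This combines rare events, the usual source of extremal examples for mixing inequalities (Rio (1993)), with the birthday argument of distribution testing (Batu et al. (2013)).

To show that Theorem 1 is sharp, we must control the terms discarded in (2.1). For a function $f$ of independent random vectors $U$ and $U'$, write
$$
f^\circ=f-\mathrm E(f\mid U)-\mathrm E(f\mid U')+\mathrm Ef.
$$

**Proposition 1.** *Let $(U,V)$ and $(U',V')$ be independent pairs of random vectors. Let $\alpha$ be the strong mixing coefficient between $U$ and $V$, and $\alpha'$ that between $U'$ and $V'$. For $f=f(U,U')$ and $g=g(V,V')$ in $L^r$, $2<r\le\infty$,*
$$
|\mathrm Ef^\circ g^\circ|\le C(\alpha\alpha')^{1-2/r}\|f\|_r\|g\|_r,
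$$
*where $C$ is an absolute constant.*

The classical covariance inequality gives $\alpha+\alpha'$ in place of $\alpha\alpha'$. For bounded functions on finite sets, Proposition 1 is a form of the product theorems of Cleve et al. (2008) and Lee, Shraibman and Špalek (2008) in complexity theory. Its proof uses Grothendieck's inequality, which Dehling and Philipp (1982) applied to strongly mixing Hilbert-valued variables.

**Theorem 2.** *Under the conditions of Theorem 1, let $P_1$ and $P_2$ both belong to $\mathcal F$ or both to $\mathcal M$, and take the corresponding parameters from Section 2. With $\Delta=\Sigma_1-\Sigma_2$,*
$$
\mathrm E\big(T-\|\Delta\|_F^2\big)^2\lesssim\rho(\gamma)^2+\rho(\gamma)\|\Delta\|_F^2.
$$

Reject $\mathrm H_0$ when $T>t\rho(\gamma)$, where $t\ge1$. By Chebyshev's inequality the type I error is at most $C/t^2$, and the type II error is at most $C/t$ whenever $\|\Delta\|_F^2\ge2t\rho(\gamma)$. Taking $t$ large gives the minimax rates.

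**Corollary 1.** *Under the conditions of Theorem 1,*
$$
\rho^*(\mathcal F)\asymp p\,(n^2p)^{-\frac{2\beta}{4\beta+1}},\qquad
\rho^*(\mathcal M)\asymp p\,(n^2p)^{-\min\left\{\frac{2\beta}{4\beta+1},\ \frac{2\beta(1-2/\nu)-1}{2\beta+1}\right\}}.
$$

The second exponent is the smaller one exactly when
$$
4(1-4/\nu)\beta^2-4(1+1/\nu)\beta-1<0.
$$
The transition is at $\beta=(1+\sqrt2)/2$ for bounded data, and at $\beta=(9+\sqrt{113})/8$ for $\nu=8$. For example, if $p=n$, $\beta=2$ and $\nu=8$, the rate is $n^{-1/3}$ with the factor model and $n^{-1/5}$ without it.

We next compare these rates with the super-diagonal test. He and Chen (2018) measure its power at lag $q$ by $\delta_{np,q}=S_q/V_{nq}$. Here $S_q=\sum_s\Delta_{s,s+q}^2$, and $V_{nq}^2$ is the leading variance in their (3.1). It satisfies $V_{nq}^2\ge2\,\mathrm{tr}(W_{1,q}^2)/n_1^2$, where $W_{1,q}$ is the covariance matrix of the lag-$q$ products of centered coordinates under $P_1$.

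**Proposition 2.** *Under the conditions of Theorem 1, let $n_1=n_2$. For each $0<\varepsilon\le2^{-\beta}$ there are Gaussian $P_1,P_2\in\mathcal F$ with*
$$
\|\Delta\|_F^2\ge\tfrac12\varepsilon^2p(n^2p)^{-\beta/(2\beta+1)}\quad\text{and}\quad\max_q\delta_{np,q}\lesssim\varepsilon^2.
$$

If $\varepsilon\to0$ slowly, all these ratios vanish while the distance exceeds $\rho^*(\mathcal F)$ by a power of $n^2p$.

One might hope to close the gap by pooling the super-diagonals and deducing from (A1) the best possible decay of the covariances. The last result shows that this is not enough in general. Let $\mathcal G(\mathcal P)$ consist of the laws $\mathcal N(0,\Sigma)$ for which $\Sigma$ is the covariance matrix of a member of $\mathcal P$ and has its eigenvalues in $[1/2,2]$.

**Theorem 3.** *Under the conditions of Theorem 1:*

(i) *if $\beta>2$, then $\rho^*(\mathcal G(\mathcal F))\gtrsim\rho\big(1/(3\beta+3)\big)$;*

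(ii) *if $\zeta>1$, then $\rho^*(\mathcal G(\mathcal M))\gtrsim\rho\big(1/(2\beta+2\zeta-1)\big)$.*

*In both cases $\rho^*(\mathcal G(\mathcal P))/\rho^*(\mathcal P)\gtrsim(n^2p)^c$ for some $c>0$.*

The laws in $\mathcal G(\mathcal F)$ satisfy (A3), and their covariance matrices have every property that (A1) and (A3) imply. Hence, for $\beta>2$, no power guarantee that uses mixing only through $\Sigma_1$ and $\Sigma_2$ can reach the minimax rate over $\mathcal F$.

## Supplementary Materials

### S1. Standard facts

**(F1)** Suppose that $\xi$ and $\xi'$ are measurable with respect to two $\sigma$-fields with mixing coefficient $\alpha$. If $1/r+1/r'<1$, then $|\mathrm{Cov}(\xi,\xi')|\le C\alpha^{1-1/r-1/r'}\|\xi\|_r\|\xi'\|_{r'}$. For $r=r'=\infty$ one can take $C=4$ (Doukhan (1994, Section 1.2)).

**(F2)** For independent pairs $(U_j,V_j)$, the mixing coefficient between $(U_j)_j$ and $(V_j)_j$ is at most the sum of the individual coefficients. Their maximal correlation is the largest individual maximal correlation (Bradley (2005, Section 5)). The maximal correlation bounds the mixing coefficient, and for a bivariate normal pair it equals the absolute correlation.

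**(F3)** (Grothendieck's theorem; Pisier (2012, Sections 1 and 2).) Suppose that a real matrix satisfies $|\sum\mu_{uv}a_ub_v|\le\delta$ whenever all $|a_u|,|b_v|\le1$. Then, for an absolute constant $K_G$:

(a) $|\sum\mu_{uv}\langle x_u,y_v\rangle|\le K_G\delta$ for all vectors $x_u,y_v$ in the unit ball of a Hilbert space;

(b) there are probability vectors $\omega,\tilde\omega$ such that $|\sum\mu_{uv}a_ub_v|\le K_G\delta\|a\|_{L^2(\omega)}\|b\|_{L^2(\tilde\omega)}$ for all $a,b$.

**(F4)** Let $\phi_A$ be the density of $\mathcal N(0,\mathrm{Id}+A)$. If $\|A\|,\|A'\|\le1/2$, Gaussian integration gives $\int\phi_A\phi_{A'}/\phi_0=\det(\mathrm{Id}-AA')^{-1/2}$. Thus the $\chi^2$-divergence of the mixture $\mathrm E\phi_A^{\otimes n}$ from $\phi_0^{\otimes n}$ satisfies
$$
1+\chi^2=\mathrm E\det(\mathrm{Id}-AA')^{-n/2},
$$
where $A'$ is an independent copy of $A$.

### S2. Proof of Theorem 1

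Assume without loss of generality that $n_2=n$. In each construction the first sample has a fixed law $P_0$. The second has law $P_0$ under the null, and a randomly chosen law under the alternative. It suffices to make the total variation distance between the two distributions of the second sample less than $1-\eta$. This distance is at most $(\chi^2)^{1/2}$. Let $\varepsilon\le2^{-\beta}$ be a small constant.

*The bound $\rho(\gamma_0)$.* Let $k=\lfloor B^{\gamma_0}\rfloor\le p^{3/5}$, $\theta=\varepsilon k^{-\beta}$ and $P_0=\mathcal N(0,\mathrm{Id})$. Then $n^2\theta^4p/k\lesssim\varepsilon^4$, so $n\theta^2\le1$ for small $\varepsilon$.

The alternative is $\mathcal N(0,\mathrm{Id}+A)$. The matrix $A$ has $\lfloor p/(2k)\rfloor$ consecutive diagonal blocks
$$
\theta\begin{pmatrix}0&O\\O^\top&0\end{pmatrix} \tag{S.1}
$$
and is zero elsewhere. The matrices $O$ are independent uniform $k\times k$ signed permutation matrices.

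Given $A$, the vector consists of independent single coordinates and independent pairs. Each pair has correlation $\pm\theta$ and lag less than $2k$. By (F2), $\alpha_X(d)\le\theta\le(2k)^{-\beta}$ for $d<2k$, and $\alpha_X(d)=0$ otherwise. So the law belongs to $\mathcal F$, and
$$
\|A\|_F^2\ge p\theta^2/2\ge\varepsilon^2\rho(\gamma_0)/2.
$$
For Gaussian data, $\mathrm{Var}(X^\top SX)=2\,\mathrm{tr}\{(S\Sigma)^2\}$ for symmetric $S$. Hence the eigenvalues of $W_{1,q}$ and $W_{2,q}$ are of order one. This gives (C5) of He and Chen (2018), namely $\mathrm{tr}(W_{i,q}W_{i',q})\asymp p-q$.

The product of two independent uniform signed permutations is again uniform. So in (F4) each block contributes the factor $\mathrm E\det(\mathrm{Id}-\theta^2O)^{-n}$. A cycle of length $l$ contributes $1\pm\theta^{2l}$ to the determinant, with independent fair signs for different cycles. By Taylor's formula,
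$$
y_l:=\tfrac12\{(1-\theta^{2l})^{-n}+(1+\theta^{2l})^{-n}\}-1\in[0,Cn^2\theta^{4l}].
$$
The numbers $c_l$ of $l$-cycles in a uniform permutation satisfy $\mathrm E\prod_l\binom{c_l}{j_l}\le\prod_l(l^{j_l}j_l!)^{-1}$. Expanding by the binomial theorem, the factor is therefore
$$
\mathrm E\prod_l(1+y_l)^{c_l}\le\exp\Big(\sum_l y_l/l\Big)\le\exp(Cn^2\theta^4).
$$
Multiplying over blocks gives $1+\chi^2\le\exp(C\varepsilon^4)$. This proves the bound for $\mathcal F$.

For $\mathcal M$, replace every coordinate by its sign. This preserves (A1), ensures (A2), and cannot increase total variation. The nonzero off-diagonal covariances have absolute value $(2/\pi)\arcsin\theta\ge2\theta/\pi$, so the same bound follows.

*The bound $\rho(\gamma_1)$.* Let $k=\lfloor B^{1/(2\beta+1)}\rfloor$, so that $2\le k\le p$, and let $\tau=\varepsilon k^{-\beta}$. The vector consists of $\lfloor p/k\rfloor$ independent blocks of length $k$, followed by independent fair signs.

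With probability $1-\tau$, a block is uniform on $\{\pm1\}^k$. Otherwise it is *exceptional* and equals $\tau^{-1/\nu}\xi u$, where $\xi$ is a fresh fair sign and $u\in\{\pm1\}^k$.

- Under $P_0$, the vector $u$ is drawn uniformly and afresh for each observation.
- Under the alternative, $u$ is a parameter of the population. The prior draws it uniformly and independently for each block.

All these laws are centered, with $\|X_s\|_\nu\le2$. At most one block has coordinates on both sides of a given gap, and its law is within total variation distance $\tau$ of a product law. Hence $\alpha_X(d)\le3\tau$ for $d<k$, and $\alpha_X(d)=0$ otherwise. The laws belong to $\mathcal M$.

The two covariance matrices have the same diagonal. Their off-diagonal entries within blocks differ by $\pm\tau^{1-2/\nu}$. Thus
$$
\|\Delta\|_F^2=\lfloor p/k\rfloor k(k-1)\tau^{2-4/\nu}\gtrsim\varepsilon^2pk^{1-\beta-\zeta}\ge\varepsilon^2\rho(\gamma_1).
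$$

Couple the null and the mixture so that the same blocks of the same observations are exceptional. If a block is exceptional in at most one observation, its data have the same conditional law in both experiments. The total variation distance is therefore at most $(p/k)\binom n2\tau^2\lesssim\varepsilon^2$. ∎

### S3. Proof of Proposition 1

Let $\mu$ be the law of $(U,V)$ minus the product of its marginals, and define $\mu'$ likewise. The map $f\mapsto f^\circ$ is an orthogonal projection in $L^2$. Expanding it gives
$$
\mathrm Ef^\circ g^\circ=\iint f(u,u')g(v,v')\,d\mu(u,v)\,d\mu'(u',v'). \tag{S.2}
$$

First let $|f|,|g|\le1$, and suppose that all four vectors take finitely many values. By (F1) and (F3b), there is an operator $S:L^2(\omega)\to L^2(\tilde\omega)$ of norm at most $4K_G\alpha'$ such that
$$
\int f(u,u')g(v,v')\,d\mu'(u',v')=\langle Sf(u,\cdot),g(v,\cdot)\rangle_{L^2(\tilde\omega)}.
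$$
The two vectors on the right have norms at most $4K_G\alpha'$ and $1$. Applying (F3a) to $\mu$ bounds the absolute value of (S.2) by $16K_G^2\alpha\alpha'$.

For general vectors, take increasing finite partitions that generate the four $\sigma$-fields, and replace $f$ and $g$ by their conditional expectations. The mixing coefficients and the sup norms do not increase. The approximations converge in $L^2$ by the martingale convergence theorem. This settles $r=\infty$.

For $r<\infty$, we may assume $\|f\|_r=\|g\|_r=1$ and $\alpha\alpha'>0$. Put $t=(\alpha\alpha')^{-1/r}$, $f_1=f\mathbf 1\{|f|\le t\}$ and $g_1=g\mathbf 1\{|g|\le t\}$. The product $f_1g_1$ contributes at most $16K_G^2\alpha\alpha't^2$ to (S.2).

The measure $\mu\otimes\mu'$ is a signed sum of four probability measures. Under each of them, $(U,U')$ and $(V,V')$ keep their laws, so Hölder's and Markov's inequalities give
$$
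\mathrm E|fg-f_1g_1|\le(2t^{-r})^{1-2/r}.
$$
Both contributions are at most a constant times $(\alpha\alpha')^{1-2/r}$. ∎

### S4. Moment bounds

Let $Q_i$ be the law of $Y_{i,1}$ and $\Lambda_i$ its covariance matrix. The law $Q_i$ is invariant under $y\mapsto-y$. By (F2), its mixing coefficients are at most $2Lk^{-\beta}$.

In this section and the next, $Y\sim Q_i$ and $Y'\sim Q_{i'}$ are independent, with arbitrary $i,i'\in\{1,2\}$. Kernels are evaluated at $(Y,Y')$. Write $\rho=\rho(\gamma)=\sqrt{pN}/n$ and $\mathcal D=\mathcal D_{k_{\ell_*}}$. The set $\mathcal D$ contains all lags up to $K$ and none beyond $4K$. Let $\tilde\Lambda_i$ equal $\Lambda_i$ on $\mathcal D$ and zero elsewhere, and let $H_{\rm near}$ be the first sum in (2.1).

**Lemma 1.** *In both classes the following hold.*

(a) $\|\Sigma_i-\tilde\Lambda_i\|_F^2\lesssim\rho$.

(b) $\mathrm{Var}(Y^\top AY)\lesssim\sqrt{pN}\,\|A\|_F^2$ *for symmetric $A$ supported on $\mathcal D$.*

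(c) $\|H_{\rm near}^\circ\|_2^2\lesssim pN$.

(d) *If $\ell_*\ge1$, then $\|\Lambda_i\|\lesssim1$, and every interval $I$ of length at most $k$ satisfies $\mathrm Ea_I^4\lesssim k^2$ and $\|a_I\|_\nu\lesssim\Theta_k$. Here $\Theta_k=\sqrt k$ for $\mathcal F$ and $\Theta_k=k$ for $\mathcal M$.*

*Proof.* Let $\Omega_i$ be the covariance matrix of $(Y_sY_t)_{(s,t)\in\mathcal D_{k_0}}$. Then $\|H_{\rm near}^\circ\|_2^2=\mathrm{tr}(\Omega_i\Omega_{i'})$. For (c) it is thus enough to show $\|\Omega_i\|_F^2\lesssim pN$. We drop the index $i$.

*The class $\mathcal F$.* Here $\Lambda=\Sigma$ and $Y=\Gamma(Z-\tilde Z)/\sqrt2$, with $\tilde Z$ an independent copy of $Z$. Moments of degree at most eight can be computed as if all factors were independent. The Marcinkiewicz–Zygmund inequality and the variance formula for a quadratic form give
$$
\|u^\top Y\|_8\lesssim|u|,\qquad\mathrm{Var}(Y^\top AY)\lesssim\|\Gamma^\top A\Gamma\|_F^2\lesssim\|A\|_F^2.
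$$
The second bound gives (b). It also gives $\|\Omega\|\lesssim1$, and hence (c), because $|\mathcal D_{k_0}|\lesssim pN$. The first bound, applied conditionally on $Y'$, gives $\|a_I\|_8\lesssim\sqrt k$, and hence (d).

For $I\times J\in\mathcal R_k$, applying (F1) to linear forms gives $\|\Sigma_{I\times J}\|\lesssim k^{-3\beta/4}$. So $\|\Sigma_{I\times J}\|_F^2\lesssim k^{1-3\beta/2}$. Summing over the rectangles at all scales $k_\ell\ge K$ bounds the left side of (a) by a constant times $pK^{-3\beta/2}=pN^{-2\beta}=\rho$.

*The class $\mathcal M$.* Put $b=\beta(1-2/\nu)=(\beta+\zeta)/2>1/2$. With $d=1+|s-t|$, (F1) gives
$$
|\Sigma_{st}|\lesssim d^{-b},\qquad|\Lambda_{st}|\lesssim\min(d^{-b},K^{\beta-b}d^{-\beta}), \tag{S.3}
$$
where the last bound uses $|Y_s|\le M$. By Hölder's and Markov's inequalities, clipping changes each covariance by $O(K^{-b})$. For $\nu=\infty$ it changes nothing. The left side of (a) is therefore at most a constant times $pK^{1-2b}=\rho(\gamma_1)\le\rho$.

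By (S.3), the rows of $\Lambda$ have bounded Euclidean norms. Summing absolute values along a row gives $\|\Lambda\|\lesssim\log B+K^{1-b}$. Since $2-2b<3/2-\zeta$ and $K^{3-2\zeta}=B^{\gamma_1}\le N$, we obtain $\|\Lambda\|^2\lesssim\sqrt N$.

Let $\kappa_{stuv}$ be the fourth cumulant of $Y$, and now let $d$ be one plus the diameter of $\{s,t,u,v\}$. Split the indices at their largest gap, which is at least $(d-1)/3$. The cumulant equals the covariance of the two products so formed, minus at most three products of two entries of $\Lambda$. Each of the latter has a factor that crosses the gap. By (F1) and (S.3),
$$
|\kappa_{stuv}|\lesssim\min(d^{-\zeta},K^{\beta-\zeta}d^{-\beta}). \tag{S.4}
$$
There are $O(pD\min(D,K)^2)$ choices of $(s,t),(u,v)\in\mathcal D$ with $D\le d<2D$. Summing over $D=1,2,4,\dots$ gives
$$
\sum_{(s,t),(u,v)\in\mathcal D}\kappa_{stuv}^2\lesssim p\sum_{D\le K}D^{3-2\zeta}+pK^{2+2\beta-2\zeta}\sum_{D>K}D^{1-2\beta}\lesssim p(K^{3-2\zeta}+\log B)\lesssim pN.
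$$

Now use $\mathrm{Cov}(Y_sY_t,Y_uY_v)=\Lambda_{su}\Lambda_{tv}+\Lambda_{sv}\Lambda_{tu}+\kappa_{stuv}$. It gives
$$
\mathrm{Var}(Y^\top AY)\le(2\|\Lambda\|^2+C\sqrt{pN})\|A\|_F^2,\qquad\|\Omega\|_F^2\lesssim|\mathcal D_{k_0}|+pN.
$$
These are (b) and (c).

Finally, $\ell_*\ge1$ implies $N<K$, which forces $\zeta>1$. Then $b>1$, and (S.3) gives $\|\Lambda\|\lesssim1$. By (S.4),
$$
\sum_{s,t,u,v\in I}(\mathrm EY_sY_tY_uY_v)^2\lesssim k^2+k\sum_{D\le k}D^{3-2\zeta}\lesssim k^2.
$$
The same holds for $Y'$, so the Cauchy–Schwarz inequality gives $\mathrm Ea_I^4\lesssim k^2$. Also, $\|a_I\|_\nu\le\sum_{s\in I}\|Y_s\|_\nu\|Y_s'\|_\nu\lesssim k$. ∎

### S5. Proof of Theorem 2

For $R=I\times J\in\mathcal R_{k_\ell}$, $\ell<\ell_*$, let
$$
\varphi_\ell(a)=a\mathbf 1\{|a|\le\lambda_\ell\},\qquad f_R=\varphi_\ell(a_I)\varphi_\ell(a_J),\qquad g_R=a_Ia_J-f_R.
$$
The kernel has two representations,
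$$
H=\sum_{(s,t)\in\mathcal D}x_sx_tx_s'x_t'-\sum_Rf_R=H_{\rm near}+\sum_Rg_R. \tag{S.5}
$$
The sums over $R$ are empty if $\ell_*=0$. In bounding them we may therefore use Lemma 1(d) and $k_\ell=2^\ell\lceil N\rceil<K$.

Put $h(x)=\int H(x,x')\,d(Q_1-Q_2)(x')$. The statistic $T$ is a U-statistic of order two in the pairs $(Y_{1,j},Y_{2,j})$. Hoeffding's decomposition gives
$$
\mathrm{Var}\,T\lesssim n^{-1}\max_i\mathrm{Var}\,h(Y)+n^{-2}\max_{i,i'}\|H^\circ\|_2^2. \tag{S.6}
$$

Label the rectangle $I_{k,u}\times I_{k,v}$ by $u$. At a given scale, each label belongs to at most four rectangles. If two labels differ by $d\ge8$, the coordinates involved lie in two intervals at distance at least $dk/8$.

*Step 1: the bias.* Let $\tilde\Delta=\tilde\Lambda_1-\tilde\Lambda_2$. The sum over $\mathcal D$ in (S.5) contributes $\|\tilde\Delta\|_F^2$ to $\mathrm ET$. By Lemma 1(a),
$$
\big|\|\tilde\Delta\|_F^2-\|\Delta\|_F^2\big|\lesssim\rho+\sqrt\rho\,\|\Delta\|_F.
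$$

The function $\varphi_\ell$ is odd and both laws are symmetric, so $\varphi_\ell(a_I)^\circ=\varphi_\ell(a_I)$. The intervals $I$ and $J$ are more than $k_\ell$ apart. Proposition 1 with $r=\infty$ gives $|\mathrm Ef_R|\lesssim\lambda_\ell^2k_\ell^{-2\beta}$. Hence
$$
\sum_R|\mathrm Ef_R|\lesssim\frac pN\sum_{\ell\ge0}(\ell+1)^4k_\ell^{1-2\beta}\lesssim pN^{-2\beta}\le\rho,
$$
where the last inequality is equivalent to $\gamma\ge\gamma_0$. The squared bias is thus $O(\rho^2+\rho\|\Delta\|_F^2)$.

*Step 2: the linear term.* We have $h(x)=x^\top\tilde\Delta x-\sum_Rh_R(x)$, where $h_R(x)=\int f_R(x,x')\,d(Q_1-Q_2)(x')$. By Lemma 1(a) and (b),
$$
n^{-1}\mathrm{Var}(Y^\top\tilde\Delta Y)\lesssim\rho\|\tilde\Delta\|_F^2\lesssim\rho^2+\rho\|\Delta\|_F^2.
$$

For fixed $x$, the two factors of $f_R(x,Y')$ are centered and bounded by $\lambda_\ell$. So (F1) gives $\|h_R\|_\infty\lesssim\lambda_\ell^2k_\ell^{-\beta}$. Apply (F1) again to pairs of rectangles, and use $\sum_dd^{-\beta}<\infty$, to obtain
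$$
\mathrm{Var}\sum_{R\in\mathcal R_{k_\ell}}h_R(Y)\lesssim\frac p{k_\ell}\lambda_\ell^4k_\ell^{-2\beta}=\frac{p(\ell+1)^8k_\ell^{3-2\beta}}{N^2}.
$$
There are $O(\log B)$ scales. By Minkowski's inequality, $n^{-1}\mathrm{Var}\sum_Rh_R(Y)\lesssim\rho^2$ provided that
$$
n(\log B)^{10}\big(N^{3-2\beta}+K^{3-2\beta}\big)\lesssim N^3. \tag{S.7}
$$

Since $n\le p$, we have $n\le B^{1/3}$. It suffices to check strict inequalities between exponents of $B$. For the term in $N$, we have $2\beta\gamma>2/5>1/3$. For the term in $K$ there are three cases.

- In $\mathcal F$, the exponent on the left is at most $1/3+4(3-2\beta)\gamma/3=(13-4\beta)\gamma/3<3\gamma$.
- In $\mathcal M$ with $\beta<5/4$, we have $1/3<2\gamma_0$ and $(3-2\beta)/(2\beta+1)\le\gamma_1$. The exponent is less than $2\gamma_0+\gamma_1\le3\gamma$.
- In $\mathcal M$ with $\beta\ge5/4$, the inequality $1/3+(3-2\beta)/(2\beta+1)<3\gamma_0$ is equivalent to $16\beta^2-18\beta-1>0$, which holds.

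This proves (S.7).

*Step 3: the degenerate term.* Fix a scale and write $k=k_\ell$, $\lambda=\lambda_\ell$. For $R=I\times J$, put $F=a_I^2\mathbf 1\{|a_I|>\lambda\}$ and $G=a_J^2$. Then $g_R^2$ is at most $FG$ plus the same expression with $I$ and $J$ exchanged. By orthogonality of Hoeffding's decomposition,
$$
\mathrm EFG=\mathrm EF\,\mathrm EG+\mathrm{Cov}\{\mathrm E(F|Y),\mathrm E(G|Y)\}+\mathrm{Cov}\{\mathrm E(F|Y'),\mathrm E(G|Y')\}+\mathrm EF^\circ G^\circ.
$$
We bound these terms using Lemma 1(d).

- The first is at most $\lambda^{-2}\mathrm Ea_I^4\,\mathrm Ea_J^2\lesssim k^3/\lambda^2$.
- We have $0\le\mathrm E(F|Y)\le\|\Lambda_{i'}\|\sum_{s\in I}Y_s^2$, which has $L^{\nu/2}$ norm $O(k)$. The other conditional expectations are bounded in the same way. By (F1), both covariances are $O(k^{2-\zeta})$.
- By Proposition 1 with $r=\nu/2$, the last is $O(k^{-2\zeta}\Theta_k^4)$.

Therefore
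$$
\|g_R^\circ\|_2^2\le\mathrm Eg_R^2\lesssim k^3/\lambda^2+k^{2-\zeta}+k^{-2\zeta}\Theta_k^4.
$$

If the labels of $R$ and $R'$ differ by less than 8, we bound $\mathrm Eg_R^\circ g_{R'}^\circ$ by the Cauchy–Schwarz inequality. If they differ by $d\ge8$, Proposition 1 and $\|g_R\|_{\nu/2}\lesssim\Theta_k^2$ give
$$
|\mathrm Eg_R^\circ g_{R'}^\circ|\lesssim(dk)^{-2\zeta}\Theta_k^4.
$$
This is summable in $d$, because $2\zeta=\beta>1$ in $\mathcal F$ and $\zeta>1$ in $\mathcal M$. Consequently,
$$
\Big\|\sum_{R\in\mathcal R_k}g_R^\circ\Big\|_2\lesssim\sqrt p\,\Big\{\frac{\sqrt N}{(\ell+1)^2}+k^{(1-\zeta)/2}+k^{-1/2-\zeta}\Theta_k^2\Big\}.
$$

Now sum over the scales. The first term in braces sums to $O(\sqrt N)$. In $\mathcal F$, the other two are at most $k^{1/4}$, and they sum to $O(K^{1/4})=O(N^{1/3})$. In $\mathcal M$, they sum to $O(\log B+K^{3/2-\zeta})=O(\sqrt N)$.

Together with Lemma 1(c), this gives $\|H^\circ\|_2^2\lesssim pN=n^2\rho^2$. Steps 1–3 and (S.6) prove the theorem. ∎

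### S6. Proof of Proposition 2

Take $P_1=\mathcal N(0,\mathrm{Id})$, and define $P_2$ through (S.1) with $k=\lfloor B^{1/(4\beta+2)}\rfloor\le\sqrt p$ and $\theta=\varepsilon k^{-\beta}$. Choose $O$ so that coordinate $s$ of each block is paired with coordinate $2k+1-s$. As in Section S2, $P_2\in\mathcal F$ and $\|\Delta\|_F^2\ge p\theta^2/2$, which is the first assertion.

Each lag occurs at most once in a block. Hence $S_q\le p\theta^2/(2k)$ for $1\le q<2k$, and $S_q=0$ otherwise. For $1\le q<2k$ we have $W_{1,q}=\mathrm{Id}$, so $V_{nq}\gtrsim\sqrt p/n$. It follows that
$$
\max_q\delta_{np,q}\lesssim\sqrt B\,\theta^2/k\lesssim\varepsilon^2.\qquad∎
$$

### S7. Proof of Theorem 3

Let $\gamma'=1/(3\beta+3)$ in case (i) and $\gamma'=1/(2\beta+2\zeta-1)$ in case (ii). Put $k=\lfloor B^{\gamma'}\rfloor$ and $\tau=\varepsilon k^{-\beta}$, with $\varepsilon$ small. Since $\gamma'<1/3$, we have $2\le k\le p$. For $w\in\{\pm k^{-1/2}\}^k$, let
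$$
A_w=\theta(ww^\top-k^{-1}\mathrm{Id}).
$$
We first choose $\theta$ so that the block-diagonal matrices with $\lfloor p/k\rfloor$ blocks of the form $\mathrm{Id}+A_w$, completed by an identity block, are covariance matrices of laws in the class.

In case (i), let a block be $\Gamma Z$, where $\Gamma$ is orthogonal with first column $w$. The coordinates of $Z$ are independent standard normal variables, except that $Z_1$ is replaced with probability $\tau$ by $\tau^{-1/8}$ times a fair sign. Then $\mathrm EZ_1^8\le106$ and $\mathrm{Var}Z_1=1+t$, with $t=\tau^{3/4}-\tau$. Outside the exceptional event the block is $\mathcal N(0,\mathrm{Id})$, so its mixing coefficients are at most $3\tau$.

Dividing the block by $(1+t/k)^{1/2}$ gives the covariance matrix $\mathrm{Id}+A_w$, with $\theta=t/(1+t/k)\asymp\tau^{3/4}$. Absorbing the standard deviation of $Z_1$ into $\Gamma$ verifies (A3). Independent blocks of this kind, followed by standard normal coordinates, form a law in $\mathcal F$.

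In case (ii), take the second alternative of Section S2, with the present $k$ and with $u=\sqrt k\,w$. Divide the coordinates in each block by their common standard deviation, which lies in $[1,\sqrt2]$. The law remains in $\mathcal M$. Its blocks have covariance matrix $\mathrm{Id}+A_w$, with $\theta\asymp k\tau^{1-2/\nu}$.

In both cases $\theta\le1/2$ for small $\varepsilon$; in case (ii) this uses $\beta(1-2/\nu)>1$. By the choice of $k$, the number $\delta=B\theta^4/k^3$ is of order $\varepsilon^3$ in case (i) and $\varepsilon^{4-8/\nu}$ in case (ii). The squared distance from the identity is
$$
\lfloor p/k\rfloor\theta^2(1-1/k)\gtrsim\sqrt\delta\,\rho(\gamma').
$$

It remains to compare the corresponding Gaussian laws with $P_0=\mathcal N(0,\mathrm{Id})$, as in Section S2. Draw $w$ uniformly and independently in each block, and apply (F4).

Put $r=w^\top w'$ and $z=\theta/k$. Both $A_w$ and $A_{w'}$ preserve a plane containing $w$ and $w'$, and both equal $-z\,\mathrm{Id}$ on its orthogonal complement. Hence
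$$
\det(\mathrm{Id}-A_wA_{w'})=(1-z^2)^{k-2}(1-y),\qquad y=\theta^2r^2-2\theta z+2z^2-z^2(\theta-z)^2.
$$
Here $y\le1/4$ and $|y|\lesssim\theta^2(r^2+1/k)$. Using $-\log(1-x)\le x+x^2$ for $x\le1/2$, we get $\det(\mathrm{Id}-A_wA_{w'})^{-n/2}\le e^V$, where
$$
V=\tfrac12n\theta^2(r^2-1/k)+Cn\theta^4(r^4+k^{-2}).
$$

The variable $r$ is an average of $k$ independent fair signs. So $\mathrm Er^2=1/k$, $\mathrm Er^4\le3/k^2$ and $\mathrm Ee^{kr^2/4}\le\sqrt2$. Let $s=n\theta^2/k$, so that $s^2=\delta k/p\le\delta$. Then $\mathrm EV\lesssim s^2$ and $|V|\lesssim s(1+kr^2)$. For small $\delta$,
$$
\mathrm Ee^V\le1+\mathrm EV+\mathrm E\big(V^2e^{|V|}\big)\le1+Cs^2.
$$
Multiplying over blocks gives $1+\chi^2\le e^{C\delta}$. This proves (i) and (ii).

By Corollary 1, the last assertion follows from $\gamma'>\gamma$. In case (i), this is the condition $\beta>2$. In case (ii), $\zeta\le\beta$ gives $\gamma'>\gamma_0$. With $x=2\zeta-2>0$, we also have
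$$
\frac{\gamma_1}{\gamma'}=\frac{(1-x)(2\beta+1+x)}{2\beta+1}=1-\frac{x(2\beta+x)}{2\beta+1}<1.\qquad∎
$$
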